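# Performance Analysis of Matrix Completion and Spectral Clustering Below the Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data with missing entries can be clustered by filling in the entries through nuclear norm minimization and then applying spectral clustering. The known guarantee for this procedure requires an accurate completion, which for $N$ points in $\mathbb R^n$ needs a sampling rate $p\gg 1/N$. We determine what the program returns at much lower rates. Consider data of any rank with bounded entries, comparable row norms and at least logarithmically many samples per row. For $1/\sqrt{Nn}\ll p\ll 1/N$, every minimizer is asymptotically a kernel smoothing of the observed entries. The kernel is explicit and is built from the generating function of the Catalan numbers. The range of $p$ is sharp at both ends. The kernel can be inverted entry by entry, so the failed completion still determines the spectral coordinates of the complete data. We also show that the unmodified procedure recovers tight clusters whenever $1/\sqrt{Nn}\ll p\lesssim 1/N$.

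## 1 Introduction

High-dimensional data sets are often only partly observed, while most tools for organizing them need complete data. A simple remedy works in two steps. The points $x_1,\dots,x_N$ are stacked as the rows of $X\in\mathbb R^{N\times n}$, and the entries outside the observed set $\Omega$ are filled in by nuclear norm minimization [1],

$$\hat X\in\arg\min\{\|Z\|_*:\ P_\Omega(Z)=P_\Omega(X)\}.\tag{1}$$

Here $P_\Omega$ sets the unobserved entries to zero. The rows of $\hat X$ are then clustered. Hunter and Strohmer [2] proved that the spectral coordinates of the completed data are close to those of $X$, provided there is an eigengap and the completion is accurate.

Their opening experiment suggests that more is true. It clusters 100 images of three faces from 5% of the pixels. Each pixel is seen in five images on average, and with probability $0.95^{33}\approx0.18$ it is seen in none of 33 images of one person. Accurate completion cannot be expected, yet the three people are separated. This raises the question we answer here: *when matrix completion fails for lack of samples, what does it return?*

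The answer has a closed form. Let $a_i=\|x_i\|/\sqrt n$, let $\theta_{il}$ be the angle between $x_i$ and $x_l$, and set

$$K_{il}=\sqrt{a_ia_l}\;\kappa\!\left(\frac{2\sqrt{a_ia_l}}{a_i+a_l}\cos\theta_{il}\right),\qquad \kappa(t)=\frac{t}{1+\sqrt{1-t^2}}.\tag{2}$$

Suppose each entry is observed with probability $p$, where $1/\sqrt{Nn}\ll p\ll1/N$. Almost every column is then empty. Under the assumptions of Section 3 we prove that

$$\hat X\approx K\,\mathrm{diag}(K)^{-1}P_\Omega(X)\qquad\text{and}\qquad(\hat X\hat X^\top)^{1/2}\approx\sqrt{pn}\,K .$$

Up to scale and rotation, the program replaces each data point by its row of the kernel matrix $K$, although $K$ depends on the complete data. The rank of $K$ is the number of distinct points up to sign, whatever the rank of $X$. For a rank-one matrix whose rows are positive multiples of one vector, $K$ is the covariance $\min(a_i,a_l)$ of Brownian motion.

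When $pN$ is a constant, as in the face experiment, we show that the completed rows still have a deterministic limiting geometry, and that this geometry keeps tight clusters apart. The procedure of [2] therefore works down to $p\asymp1/\sqrt{Nn}$, a factor $\sqrt{n/N}$ below the rate that completion needs.

Section 2 reviews spectral clustering and earlier work on wide matrices. Section 3 gives the model and summarizes the bounds. Section 4 reduces (1) to a convex problem for the geometry of the rows and derives the kernel. Section 5 controls the sampling error and proves the main results. Section 6 contains examples and shows that the range of $p$ is sharp.

## 2 Background

### 2.1 Spectral Clustering

The affinity matrix of the rows of $X$ at bandwidth $\sigma$ is

$$A=D^{-1/2}WD^{-1/2},\qquad W_{il}=\exp\left(-\frac{\|x_i-x_l\|^2}{2\sigma}\right),\qquad D_{ii}=\sum_lW_{il}.\tag{3}$$

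Its eigenvalues satisfy $1=\lambda_1\ge\dots\ge\lambda_N\ge0$. Let $V_k\in\mathbb R^{N\times k}$ hold the first $k$ orthonormal eigenvectors. The rows of $V_k$ are the spectral coordinates, and $k$-means applied to them gives the clusters. The misclassification rate $\rho$ is the fraction of wrong labels, minimized over relabelings. We use the following form of the Davis–Kahan theorem.

**Theorem 1** (Yu, Wang and Samworth [3]). *Let $A,\tilde A$ be symmetric, with $\lambda_k(A)-\lambda_{k+1}(A)\ge\alpha>0$. Then some orthogonal $Q$ satisfies $\|\tilde V_k-V_kQ\|_F\le2^{3/2}\|\tilde A-A\|_F/\alpha$.*

### 2.2 Completion of wide matrices

The program (1) recovers incoherent low-rank matrices exactly [1], and it has a version that is stable under noise [4]. Its sample complexity for exact recovery is now known up to constants [5], [6]. These results need many observations per column. If $pN$ is bounded, a constant fraction of the columns is never observed, and no method can recover $X$.

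When $n\gg N$, one side of the matrix can be estimated from far fewer samples. Montanari and Sun [7] and Cai et al. [8] recover the left singular vectors of a low-rank matrix when $p$ exceeds $1/\sqrt{Nn}$ by logarithmic factors. Stephan and Zhu [9] remove these factors with a non-backtracking operator. Cao, Liang and Valiant [10] recover $XX^\top$ from two entries per column, and Zhang et al. [11] treat $p=C/N$.

The rate $1/\sqrt{Nn}$ is thus known to be attainable, but by estimators designed for the purpose from products of observed entries. In [10], completion of $X$ itself is an experimental baseline that performs poorly. To our knowledge, the output of (1) in this regime has not been described before, and it was not known to determine the geometry of the rows.

## 3 Spectral Clustering on Completed Data

Let $G=XX^\top/n$, so that $a_i=\sqrt{G_{ii}}$. Fix $\beta\in(0,1]$ and assume

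$$|X_{ij}|\le1,\qquad a_i\ge\beta.\tag{4}$$

There is no assumption on the rank, so bounded noise may be regarded as part of $X$.

Each entry is observed independently with probability $p$. Let $\omega_j\subset\{1,\dots,N\}$ be the set of rows observed in column $j$. Two parameters govern the analysis:

$$\nu=pN,\qquad d=p^2Nn.$$

The first is the mean number of observations in a column. The second is about the mean number of times a given row is observed together with another row. The window in the introduction is $\nu\to0$, $d\to\infty$. Fix $\Lambda\ge1$ and assume

$$N\ge2,\qquad p\le\tfrac12,\qquad\nu\le\Lambda,\qquad d\ge1,\qquad pn\ge C_0\log N,\tag{5}$$

where $C_0=C_0(\beta,\Lambda)$ is sufficiently large. Since $pn=\sqrt{dn/N}$, the last condition is automatic when $n\ge C_0^2N\log^2N$. The letters $c,C$ denote positive constants depending only on $\beta$ and $\Lambda$, unless stated otherwise.

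For each $\Omega$, let $\hat X$ be any solution of (1), and define

$$\hat T=\big(\hat X\hat X^\top/(pn)\big)^{1/2}.$$

The rows of $\hat T$ are an isometric copy of the rows of $\hat X/\sqrt{pn}$, so spectral clustering sees $\hat X$ only through $\hat T$.

**Definition 2.** The **completion kernel** of $X$ is the matrix $K$ in (2). Equivalently,

$$K_{il}=\sqrt{a_ia_l}\,\kappa(t_{il}),\qquad t_{il}=\frac{2G_{il}}{\sqrt{a_ia_l}\,(a_i+a_l)}.$$

Note that $K_{ii}=a_i$ and $|G_{il}|/2\le|K_{il}|\le1$.

We construct a deterministic matrix $T^*$, depending only on $G$ and $p$, such that

$$\mathbb E\,\frac{\|\hat T-T^*\|_F^2}{N^2}\le Cd^{-1/6},\qquad\frac{\|T^*-K\|_F^2}{N^2}\le C\nu.$$

From these bounds we obtain the formula for $\hat X$ (Theorem 10), the spectral coordinates (Theorem 11) and the misclassification rate (Theorem 12).

All bounds are in mean square over the points. We do not claim that the exponent $1/6$ is optimal. The constants grow exponentially with $\Lambda$, so the results describe the regime of the face experiment without giving a numerical bound for it.

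## 4 Robustness of the completed geometry under perturbation

We first eliminate the missing entries from (1). For $T\succeq0$ define

$$q(T,z)=\sup_y\,(2y^\top z-y^\top Ty).$$

This equals $z^\top T^+z$ if $z$ is in the range of $T$, and $+\infty$ otherwise. It is convex in $T$, decreases as $T$ increases in the semidefinite order, and is the limit of $q(T+\varepsilon I,z)$ as $\varepsilon\downarrow0$.

Write $T_\omega$ for the principal submatrix indexed by $\omega$. Then $q(T_\omega,z_\omega)\le q(T,z)$. For $z\in\mathbb R^\omega$, the number $q(T_\omega,z)$ is the least value of $\|v\|^2$ subject to $(T^{1/2}v)_\omega=z$. An empty $\omega$ contributes zero.

Part (a) of the next theorem is the variational formula used in multi-task learning by Argyriou, Evgeniou and Pontil [12].

**Theorem 3.** *Given finitely many sets $\omega_j$ and vectors $z_j\in\mathbb R^{\omega_j}$, let $Z$ have least nuclear norm among matrices whose $j$th column equals $z_j$ on $\omega_j$. For $T\succeq0$ put $\Psi(T)=\operatorname{tr}T+\sum_jq(T_{\omega_j},z_j)$.*

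*(a) The matrix $(ZZ^\top)^{1/2}$ minimizes $\Psi$.*

*(b) We have $Z=(ZZ^\top)^{1/2}Y$ for a matrix $Y$ of operator norm at most one whose $j$th column $y_j$ is supported on $\omega_j$.*

*(c) Every minimizer $T$ of $\Psi$ satisfies*

$$\sum_{j:\,\omega_j=\{i\}}z_j(i)^2\ \le\ T_{ii}^2\ \le\sum_{j:\,i\in\omega_j}z_j(i)^2.$$

*Proof.* If $\Psi(T)<\infty$, choose $v_j$ of least norm with $(T^{1/2}v_j)_{\omega_j}=z_j$, and let $V$ have these columns. Then $T^{1/2}V$ is feasible, so

$$2\|Z\|_*\le2\|T^{1/2}\|_F\|V\|_F\le\Psi(T).$$

For $T=(ZZ^\top)^{1/2}$ we have $\Psi(T)\le\operatorname{tr}T+\operatorname{tr}(Z^\top T^+Z)=2\|Z\|_*$. This proves (a).

By duality there is $Y$ with the stated support, $\|Y\|\le1$ and $\langle Y,Z\rangle=\|Z\|_*$. This equality forces $Y^\top u=v$ for each pair of singular vectors $u,v$ of $Z$ with nonzero singular value, which gives (b).

For any minimizer $T$,

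$$2\|Z\|_*=\Psi(T)\ge\operatorname{tr}T+\sum_j(2y_j^\top z_j-y_j^\top Ty_j)=2\|Z\|_*+\langle T,I-YY^\top\rangle.$$

The last term is nonnegative, so it vanishes and each $y_j$ attains its supremum. Thus $T=TYY^\top$ and $(Ty_j)_{\omega_j}=z_j$. It follows that $T_{ii}=\sum_{j:\,i\in\omega_j}z_j(i)Y_{ij}$, and that $z_j(i)=T_{ii}Y_{ij}$ when $\omega_j=\{i\}$. Both inequalities in (c) now follow from $\sum_jY_{ij}^2\le1$. ∎

Let $X_{\omega,j}$ be column $j$ of $X$ restricted to $\omega$. Taking $z_j=X_{\omega_j,j}/\sqrt{pn}$ shows that $\hat T$ minimizes $\hat F=\Psi/N=\hat F_1+\nu\hat F_2$, where

$$\hat F_1(T)=\frac1N\sum_i\Big(T_{ii}+\frac{\hat s_i}{T_{ii}}\Big),\qquad\hat F_2(T)=\frac1{\nu^2n}\sum_{j:\,|\omega_j|\ge2}q(T_{\omega_j},X_{\omega_j,j}).$$

Here and below,

$$\hat s_i=\frac1{pn}\sum_{j:\,\omega_j=\{i\}}X_{ij}^2,\qquad\hat b_i=\frac1{pn}\sum_{j:\,i\in\omega_j}X_{ij}^2.$$

The expectation of $\hat F$ is $F=F_1+\nu F_2$. The function $F_1$ has $s_i=(1-p)^{N-1}a_i^2$ in place of $\hat s_i$, and

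$$F_2(T)=\frac1{\nu^2}\sum_{|\omega|\ge2}\pi_\omega L_\omega(T),\qquad\pi_\omega=p^{|\omega|}(1-p)^{N-|\omega|},\qquad L_\omega(T)=\frac1n\sum_jq(T_\omega,X_{\omega,j}).$$

When $T_\omega$ is invertible, $L_\omega(T)=\operatorname{tr}(T_\omega^{-1}G_\omega)$.

The function $NF$ also has the form in Theorem 3, with one column $\sqrt{\pi_\omega/(pn)}\,X_{\omega,j}$ for each pair $(\omega,j)$. It therefore has a minimizer $T^*$, and part (c) gives

$$\hat s_i\le\hat T_{ii}^2\le\hat b_i,\qquad s_i\le(T^*_{ii})^2\le a_i^2.\tag{6}$$

Put $\tau=\beta e^{-\Lambda}/2$. Since $(1-p)^N\ge e^{-2\Lambda}$, we have $s_i\ge4\tau^2$. Every minimizer of $F$ thus lies in

$$\mathcal D=\{T\succeq0:\ \tau\le T_{ii}\le2\ \text{for all }i\}.$$

A column has $m$ observations with probability at most $\nu^m/m!$. Consequently

$$\sum_{|\omega|\ge2}\pi_\omega|\omega|^4\le C\nu^2,\qquad F_2(\mathrm{diag}\,T)\le C\quad(T\in\mathcal D),\tag{7}$$

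where $\mathrm{diag}\,T$ is the diagonal part of $T$.

The next theorem shows that columns with one observation control the diagonal of $T$, and columns with two control the remaining entries. Define

$$\Delta(H)^2=\frac1N\sum_iH_{ii}^2+\frac\nu{N^2}\|H\|_F^2.$$

**Theorem 4.** *For all $T\in\mathcal D$ we have $F(T)-F(T^*)\ge c\,\Delta(T-T^*)^2$. In particular, $T^*$ is unique.*

*Proof.* Assume $F(T)<\infty$. Put $H=T-T^*$ and $\bar T=(T+T^*)/2$. By minimality,

$$F(T)-F(T^*)\ge F(T)+F(T^*)-2F(\bar T).$$

Each term of $F$ is convex and so contributes a nonnegative amount to the right side. The function $t\mapsto s_i/t$ has second derivative at least $\tau^2$ on $[\tau,2]$. Hence $F_1$ contributes at least $c_1N^{-1}\sum_iH_{ii}^2$.

Let $\omega=\{i,l\}$ and $z=X_{\omega,j}$. Choose $y$ with $\bar T_\omega y=z$. Since $\|\bar T_\omega\|\le4$, we have $\|y\|\ge\|z\|/4$. Use the test vectors $y-u$ for $T$ and $y+u$ for $T^*$, with $u=H_\omega y/8$. This gives

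$$q(T_\omega,z)+q(T^*_\omega,z)-2q(\bar T_\omega,z)\ge2u^\top H_\omega y-2u^\top\bar T_\omega u\ge\tfrac18\|H_\omega y\|^2.$$

The off-diagonal part of $H_\omega$ is $H_{il}$ times an isometry, so

$$\|H_\omega y\|^2\ge\big(\tfrac12H_{il}^2-H_{ii}^2-H_{ll}^2\big)_+\|y\|^2.$$

The mean of $\|z\|^2$ over $j$ is at least $2\beta^2$. The weight of $L_\omega$ in $F$ is $\pi_\omega/\nu\ge e^{-2\Lambda}\nu/N^2$. Therefore

$$F(T)-F(T^*)\ge\frac{c_1}N\sum_iH_{ii}^2+\frac{c_2\nu}{N^2}\sum_{i<l}\big(\tfrac12H_{il}^2-H_{ii}^2-H_{ll}^2\big)_+.$$

Decrease $c_2$ until $c_2\Lambda\le c_1/2$, and use $x_+\ge x$. The first sum absorbs the negative terms, and the result follows. ∎

The function $q$ is unbounded near singular matrices. We therefore compare objectives only on $\mathcal D_\eta=\{T\in\mathcal D:T\succeq\eta\tau I\}$, where $0<\eta\le1$.

**Corollary 5.** *Let $F'=F_1'+\nu F_2'$, where $F'_1$ is $F_1$ with numbers $s_i'$ in place of $s_i$, and $F_2'\ge0$ is convex. Suppose $T'$ minimizes $F'$ over $\mathcal D$, and let $R=\sup_{\mathcal D_\eta}|F_2'-F_2|$. Then*

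$$\frac{\|T'-T^*\|_F^2}{N^2}\le C\Big(\eta+R+\frac1{\nu N}\sum_i(s_i'-s_i)^2\Big).$$

*Proof.* Let $S=(1-\eta)T'+\eta\,\mathrm{diag}\,T'$, and define $S^*$ from $T^*$ in the same way. Both lie in $\mathcal D_\eta$. This operation preserves the diagonal, so it does not change $F_1$ or $F_1'$. Convexity and (7) give

$$F(S^*)\le F(T^*)+C\nu\eta,\qquad F'(S)\le F'(T')+\nu\eta(C+R)\le F'(S^*)+\nu\eta(C+R).$$

We also have

$$F(S)-F(S^*)\le F'(S)-F'(S^*)+2\nu R+\frac1N\sum_i(s_i-s_i')\Big(\frac1{S_{ii}}-\frac1{T^*_{ii}}\Big).$$

Put $\zeta^2=N^{-1}\sum_i(s_i'-s_i)^2$. The last term is at most $\tau^{-2}\zeta\,\Delta(S-T^*)$. Theorem 4 now yields

$$c\,\Delta(S-T^*)^2\le C\nu(\eta+R)+\tau^{-2}\zeta\,\Delta(S-T^*).$$

Hence $\Delta(S-T^*)^2\le C(\nu\eta+\nu R+\zeta^2)$. Divide by $\nu$ and use $\|S-T'\|_F\le2\eta N$. ∎

We now identify $T^*$ for small $\nu$. Each pair of rows has a preferred value of $T_{il}$. The key fact is that these separate preferences fit together into a positive semidefinite matrix.

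**Theorem 6.** *The completion kernel has the following properties.*

*(a) For $\omega=\{i,l\}$, the matrix $K_\omega$ minimizes $L_\omega$ among positive semidefinite matrices with diagonal entries at most $a_i$ and $a_l$.*

*(b) $K\succeq0$, and its rank is the number of distinct rows of $X$ up to sign.*

*(c) $L_\omega(K)\le2|\omega|$ for every $\omega$.*

*(d) The Gram matrix is recovered from $K$ by*

$$G_{il}=\frac{K_{ii}K_{ll}(K_{ii}+K_{ll})K_{il}}{K_{ii}K_{ll}+K_{il}^2}.$$

*Proof.* Raising the diagonal can only decrease $L_\omega$, so in (a) we may take it equal to $(a_i,a_l)$. Write the off-diagonal entry as $\xi\sqrt{a_ia_l}$ with $|\xi|\le1$, and put $t=t_{il}$. Then

$$L_\omega=(a_i+a_l)\frac{1-\xi t}{1-\xi^2}=\frac{a_i+a_l}2\Big(\frac{1+t}{1+\xi}+\frac{1-t}{1-\xi}\Big).$$

The last expression remains valid at $\xi=\pm1$ with the convention $0/0=0$. By Cauchy–Schwarz it is least when $1+\xi$ and $1-\xi$ are proportional to $\sqrt{1+t}$ and $\sqrt{1-t}$. This means $\xi=\kappa(t)$, which proves (a). Solving for $t$ gives $t=2\xi/(1+\xi^2)$, which is (d).

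For (b), consider the matrix

$$M_{il}=\frac{G_{il}}{a_i+a_l}=\int_0^\infty e^{-ua_i}G_{il}\,e^{-ua_l}\,du.$$

The integral shows that $M\succeq0$. Thus $(t_{il})=(2M_{il}/\sqrt{a_ia_l})$ is positive semidefinite, and by the Schur product theorem so are its entrywise powers. On $[-1,1]$ we have the Catalan expansion

$$\kappa(t)=\sum_{m\ge0}\frac1{m+1}\binom{2m}m\Big(\frac t2\Big)^{2m+1}.$$

So $K$ is a sum of positive semidefinite matrices, the first of which is $M$. In particular $K\succeq M\succeq0$.

Rows of $X$ that agree up to sign give rows of $K$ that agree up to sign. For all other pairs, (2) shows that $|t_{il}|<1$. On a set of representatives, the matrices $(t_{il}^{2m+1})$ therefore tend to the identity. One of them is positive definite, which gives the rank.

For (c), observe that $G=\mathrm{diag}(K)M+M\,\mathrm{diag}(K)$, and that this identity restricts to $\omega$. Hence

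$$\operatorname{tr}\big((M_\omega+\varepsilon I)^{-1}G_\omega\big)=2\operatorname{tr}\big(\mathrm{diag}(K_\omega)\,M_\omega(M_\omega+\varepsilon I)^{-1}\big)\le2\sum_{i\in\omega}a_i.$$

Letting $\varepsilon\downarrow0$ gives $L_\omega(K)\le L_\omega(M)\le2|\omega|$. ∎

**Theorem 7.** *We have $\|T^*-K\|_F^2\le C\nu N^2$.*

*Proof.* We compare $F(K)$ with $F(T^*)$ term by term. Since $\sqrt{s_i}\ge(1-\nu)a_i$,

$$F_1(K)-F_1(T^*)\le\frac1N\sum_i\Big(a_i+\frac{s_i}{a_i}-2\sqrt{s_i}\Big)=\frac1N\sum_i\frac{(a_i-\sqrt{s_i})^2}{a_i}\le\nu^2.$$

For $|\omega|=2$, (6) and Theorem 6(a) give $L_\omega(K)\le L_\omega(T^*)$. By Theorem 6(c), the larger sets contribute to $F(K)$ at most

$$\frac2\nu\sum_{|\omega|\ge3}\pi_\omega|\omega|\le\frac1\nu\sum_\omega\pi_\omega|\omega|(|\omega|-1)(|\omega|-2)\le\nu^2.$$

Their contribution to $F(T^*)$ is nonnegative. Thus $F(K)-F(T^*)\le2\nu^2$. Since $K\in\mathcal D$, Theorem 4 gives the result. ∎

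## 5 Perturbation from Sparse Random Sampling

### 5.1 Empirical Process Background

When $d\ll N$, most pairs of rows are never observed together, so $\hat F_2$ cannot be compared with $F_2$ pair by pair. We use Grothendieck's inequality instead, as Srebro and Shraibman [13] did for the max-norm and Guédon and Vershynin [14] did for sparse networks. We need three standard facts [15], in which $g_j$ are independent standard Gaussians.

- *Symmetrization.* Independent bounded random functions $h_j$ satisfy $\mathbb E\sup|\sum_j(h_j-\mathbb Eh_j)|\le C\,\mathbb E\sup|\sum_jg_jh_j|$, with an absolute constant $C$.
- *Sudakov–Fernique.* If the increments of one centered Gaussian process have variances at most those of another, then its expected supremum is at most that of the other.
- *Grothendieck.* For vectors $w_i$ of norm at most one, $\sum_{i,l}\Gamma_{il}\langle w_i,w_l\rangle\le2\max_{u,v\in\{\pm1\}^N}u^\top\Gamma v$.

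### 5.2 Perturbation of the completed matrix

Let $m_j=|\omega_j|$ if $|\omega_j|\ge2$, and $m_j=0$ otherwise. By (7), $\mathbb E\,m_j^4\le C\nu^2$.

**Theorem 8.** *We have $\mathbb E\sup_{\mathcal D_\eta}|\hat F_2-F_2|\le C\eta^{-2}d^{-1/2}$.*

*Proof.* Let $h_j(T)=q(T_{\omega_j},X_{\omega_j,j})$ if $m_j>0$, and $h_j=0$ otherwise. For $T,T'\in\mathcal D_\eta$, the identity $T_\omega^{-1}-T_\omega'^{-1}=T_\omega^{-1}(T'-T)_\omega T_\omega'^{-1}$ gives

$$|h_j(T)-h_j(T')|\le(\eta\tau)^{-2}m_j\|(T-T')_{\omega_j}\|_F.$$

Condition on $\Omega$. Let $\Gamma_{il}=\sum_{j:\,i,l\in\omega_j}m_jg_{jil}$, with independent standard Gaussians $g_{jil}$. The variance of $\langle\Gamma,T-T'\rangle$ is $\sum_jm_j^2\|(T-T')_{\omega_j}\|_F^2$. The Sudakov–Fernique and Grothendieck inequalities give

$$\mathbb E_g\sup_{\mathcal D_\eta}\sum_jg_jh_j(T)\le\frac C{\eta^2}\,\mathbb E_g\max_{u,v\in\{\pm1\}^N}u^\top\Gamma v\le\frac C{\eta^2}\Big(N\sum_jm_j^4\Big)^{1/2}.$$

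The last step bounds a maximum of $4^N$ centered Gaussians, each of variance $\sum_jm_j^4$.

Inserting absolute values in the supremum costs at most a factor of two, plus the term $\mathbb E_g|\sum_jg_jh_j(I)|\le(\sum_jm_j^2)^{1/2}$. Symmetrization and Jensen's inequality now give

$$\mathbb E\sup_{\mathcal D_\eta}|\hat F_2-F_2|\le\frac{C\sqrt{Nn\nu^2}}{\eta^2\nu^2n}=\frac C{\eta^2\sqrt d}.\qquad∎$$

We next record what (6) implies for the diagonal. The variables $\hat s_i$ and $\hat b_i$ have means $s_i$ and $a_i^2$, and variances at most $1/(pn)=\nu/d$. Also $0\le a_i^2-s_i\le\min(\nu,1)$. Therefore

$$\mathbb E(\hat b_i-\hat s_i)\le\nu,\qquad\mathbb E(\hat T_{ii}-a_i)^2\le C\nu.\tag{8}$$

Let $\mathcal E$ be the event that $\hat s_i\ge s_i/4$ and $\hat b_i\le4$ for all $i$. On $\mathcal E$ we have $\hat T\in\mathcal D$. Chernoff's inequality and (5) give $\mathbb P(\mathcal E^c)\le2Ne^{-cpn}\le e^{-c'd}$, where we used $pn\ge d/\Lambda$.

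Put $\bar b=N^{-1}\sum_i\hat b_i$, so that $\mathbb E\,\bar b^2\le C$. By (6) and Cauchy–Schwarz,

$$\|\hat T\|_F^2\le(\operatorname{tr}\hat T)^2\le N^2\bar b,\qquad\mathbb E\big[(1+\bar b)\mathbf 1_{\mathcal E^c}\big]\le Ce^{-cd}.\tag{9}$$

**Theorem 9.** *Under (4) and (5),*

$$\mathbb E\,\frac{\|\hat T-T^*\|_F^2}{N^2}\le Cd^{-1/6},\qquad\mathbb E\,\frac{\|\hat T-K\|_F^2}{N^2}\le C(\nu+d^{-1/6}).$$

*Proof.* On $\mathcal E$, apply Corollary 5 with $F'=\hat F$. By Theorem 8 and the variance bound for $\hat s_i$, this event contributes at most $C(\eta+\eta^{-2}d^{-1/2}+d^{-1})$ to the first expectation. Take $\eta=d^{-1/6}$. By (9), the complement contributes at most $Ce^{-cd}$. The second bound then follows from Theorem 7. ∎

This determines the completed rows up to rotation. The main theorem determines the completed matrix itself.

**Theorem 10.** *Under (4) and (5), every choice of solutions to (1) satisfies*

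$$\mathbb E\,\big\|\hat X-K\,\mathrm{diag}(K)^{-1}P_\Omega(X)\big\|_F^2\le C\,(\nu+d^{-1/6})\,pnN^2.$$

*Proof.* By Theorem 3(b), $\hat X/\sqrt{pn}=\hat TY$. Put $B=\mathrm{diag}(K)^{-1}P_\Omega(X)/\sqrt{pn}$. We must bound

$$\hat TY-KB=(\hat T-K)Y+K(Y-B).$$

Since $\|Y\|\le1$, Theorem 9 handles the first term.

Both $Y$ and $B$ vanish on empty columns. Let $Y_1,B_1$ consist of the columns with one observation, and $Y_2,B_2$ of those with at least two. The entries of $K$ are at most one in absolute value, so

$$\mathbb E\|KB_2\|_F^2\le\frac N{\beta^2pn}\sum_j\mathbb E\,m_j^2\le C\nu N^2.$$

Now work on $\mathcal E$. If $\omega_j=\{i\}$, then $\hat X_{ij}=X_{ij}$ gives $Y_{ij}=X_{ij}/(\sqrt{pn}\,\hat T_{ii})$. The rows of $Y_1-B_1$ have disjoint supports, and the columns of $K$ have squared norm at most $N$. Using (6),

$$\|K(Y_1-B_1)\|_F^2\le N\sum_i\hat s_i\Big(\frac1{\hat T_{ii}}-\frac1{a_i}\Big)^2\le\frac N{\beta^2}\sum_i(\hat T_{ii}-a_i)^2.$$

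Next, $Y_2Y_2^\top\preceq I-Y_1Y_1^\top$, and $Y_1Y_1^\top$ is diagonal with entries $\hat s_i/\hat T_{ii}^2$. Hence

$$\|KY_2\|_F^2\le N\sum_i\Big(1-\frac{\hat s_i}{\hat T_{ii}^2}\Big)\le\frac N{\tau^2}\sum_i(\hat b_i-\hat s_i).$$

By (8), both right sides have expectation at most $C\nu N^2$.

On $\mathcal E^c$ we use $\|\hat TY\|_F^2+\|KB_1\|_F^2\le CN^2\bar b$ and (9). The bound for $KB_2$ did not use $\mathcal E$, so the proof is complete. ∎

The factor $pnN^2$ is the natural scale, because $\|\hat X\|_F^2=pn\|\hat T\|_F^2$ and $\|K\|_F\ge\|G\|_F/2$. The relative error therefore tends to zero in probability as $\nu\to0$ and $d\to\infty$, whenever $\|G\|_F\ge cN$. This holds, for example, when $X$ has bounded rank or bounded stable rank.

### 5.3 Perturbation of the spectral coordinates

Fix $\sigma_0>0$. From now on the constants may also depend on $\sigma_0$. For a matrix $T$ with rows $T_i$, let $\mathcal A(T)$ be the affinity matrix (3) of those rows at bandwidth $\sigma_0N$. The affinity matrix of the completed data at bandwidth $\sigma_0\nu n$ is exactly $\hat A=\mathcal A(\hat T)$. Let $\hat V_k$ hold its first $k$ eigenvectors.

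Theorem 6(d) suggests a correction that undoes the kernel. Define

$$\delta_{il}(T)=T_{ii}^2+T_{ll}^2-\frac{2T_{ii}T_{ll}(T_{ii}+T_{ll})T_{il}}{T_{ii}T_{ll}+T_{il}^2},$$

with $0/0=0$. Then $\delta_{il}(K)=\|x_i-x_l\|^2/n$. Let $\check A$ be the normalized matrix with weights $\exp(-\delta_{il}(\hat T)/2\sigma_0)$, and let $\check V_k$ hold its first $k$ eigenvectors. It is computed from $\hat X$ and $p$ alone.

**Theorem 11.** *Assume (4) and (5).*

*(a) Let $V_k$ hold the first $k$ eigenvectors of $\mathcal A(K)$, and suppose this matrix has $\lambda_k-\lambda_{k+1}\ge\alpha>0$. Then, with the minimum over orthogonal $Q$,*

$$\mathbb E\min_Q\|\hat V_k-V_kQ\|_F^2\le C(\nu+d^{-1/6})/\alpha^2.$$

*(b) Let $V_k$ and $\alpha$ refer instead to the affinity matrix $A$ of the complete data at bandwidth $\sigma_0n$. Then the same bound holds with $\check V_k$ in place of $\hat V_k$.*

*Proof.* Let $W,W'$ be symmetric with entries in $[w,1]$, where $w>0$, and let $A,A'$ be their normalizations. The entry $NA_{il}$ is a Lipschitz function of $(W_{il},D_{ii}/N,D_{ll}/N)\in[w,1]^3$. Also $\sum_i(D_{ii}-D'_{ii})^2\le N\|W-W'\|_F^2$. Therefore

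$$\|A-A'\|_F\le C(w)\,\|W-W'\|_F/N.\tag{10}$$

For $T\in\mathcal D$, the vectors $T_i/\sqrt N$ have norm at most two. The weights defining $\mathcal A(T)$ are thus bounded below and are Lipschitz functions of these vectors. So (10) gives

$$\|\mathcal A(T)-\mathcal A(T')\|_F\le C\|T-T'\|_F/N\qquad(T,T'\in\mathcal D).\tag{11}$$

On $\mathcal E$, part (a) follows from (11) and Theorems 1 and 9.

For (b), the function $\delta_{il}$ is nonnegative, bounded and Lipschitz in $(T_{ii},T_{ll},T_{il})$ on $\mathcal D$. By (8), (10) and Theorem 9,

$$\mathbb E\big[\|\check A-A\|_F^2\mathbf 1_{\mathcal E}\big]\le C(\nu+d^{-1/6}),$$

and Theorem 1 applies again.

On $\mathcal E^c$ the squared error in either part is at most $4k$. The reference matrix is positive semidefinite with trace at most $C$, so $k\le C/\alpha$. This event therefore contributes at most $Ce^{-cd}/\alpha$. ∎

The last result of this section uses no correction, and it does not require $\nu$ to be small.

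**Theorem 12.** *Assume (4) and (5). Let $X^0$ satisfy (4) and have $k$ distinct rows, each repeated at least $\gamma N$ times, with mutual squared distances at least $\gamma n$. Suppose $\|X-X^0\|_F\le\epsilon\sqrt{Nn}$ with $0<\epsilon\le1$. Then an optimal $k$-means partition of the rows of $\hat V_k$ recovers the clusters of $X^0$ with*

$$\mathbb E\,\rho\le C\big(d^{-1/6}+\sqrt\epsilon\big),$$

*where $C$ depends only on $\beta,\Lambda,\sigma_0,\gamma$.*

*Proof.* A superscript $0$ marks objects built from $X^0$. In particular, $T^0$ is the minimizer of $F^0$.

*Step 1: $T^0$ is constant on blocks.* By uniqueness, $T^0$ is invariant under permutations within clusters. Choose one representative from each cluster, let $r(i)$ be the representative for $i$, and put $T'_{il}=T^0_{r(i)r(l)}$. Then $T'\succeq0$, and $T'$ has the same trace as $T^0$.

Given $\omega$, let $\omega'\subset\omega$ contain one point from each cluster that $\omega$ meets. For $T'$ and $X^0$, the supremum defining $q$ depends on $y$ only through its sums over clusters. Also $T'_{\omega'}=T^0_{\omega'}$ by invariance. Hence

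$$L^0_\omega(T')=L^0_{\omega'}(T')=L^0_{\omega'}(T^0)\le L^0_\omega(T^0).$$

So $T'$ is a minimizer, and $T'=T^0$.

*Step 2: the blocks are separated.* Let $i,l$ lie in different clusters. Test vectors proportional to $(1,-1)$ give

$$L^0_{\{i,l\}}(T^0)\ge\frac\gamma{T^0_{ii}+T^0_{ll}-2T^0_{il}}.$$

At least $\gamma^2N^2$ pairs share this value, and each has weight at least $e^{-2\Lambda}/N^2$ in $F_2^0$. Minimality and (7) give $F_2^0(T^0)\le F_2^0(\mathrm{diag}\,T^0)\le C$. Thus $T^0_{ii}+T^0_{ll}-2T^0_{il}\ge c$.

We may assume $T^0_{ii}-T^0_{il}\ge c/2$. By Step 1, rows $i$ and $l$ then differ by at least $c/2$ throughout the cluster of $i$. It follows that $\|T_i^0-T_l^0\|^2\ge c'N$.

The rows of $T^0/\sqrt N$ therefore form $k\le1/\gamma$ points with mutual distances in $[c,C]$. By strict positive definiteness and compactness, their $k\times k$ Gaussian kernel matrix has least eigenvalue at least $c$. Each cluster has at least $\gamma N$ points and each degree is at most $N$. Hence $\mathcal A(T^0)$ has rank $k$ and $\lambda_k\ge c$.

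The range of $\mathcal A(T^0)$ is spanned by the cluster indicators. So the rows of $V_k^0$ are constant on clusters, and rows from different clusters are at distance at least $\sqrt{2/N}$.

*Step 3: $\|T^*-T^0\|_F^2\le C\sqrt\epsilon\,N^2$.* Put $e_i=\|x_i-x_i^0\|/\sqrt n$, so that $\sum_ie_i^2\le N\epsilon^2$.

Suppose first that $\nu\le\epsilon$. Since $\kappa$ is Hölder continuous with exponent $1/2$, we have $|K_{il}-K_{il}^0|^2\le C(e_i+e_l)$. Theorem 7, applied to both $X$ and $X^0$, proves the claim.

Now suppose $\nu>\epsilon$, and apply Corollary 5 with $F'=F^0$. Since $|s_i-s_i^0|\le2e_i$, its last term is at most $4\epsilon^2/\nu\le4\epsilon$. For $T\in\mathcal D_\eta$,

$$|q(T_\omega,X_{\omega,j})-q(T_\omega,X^0_{\omega,j})|\le\frac{2\sqrt{|\omega|}}{\eta\tau}\,\|X_{\omega,j}-X^0_{\omega,j}\|.$$

Averaged over $j$ and over all sets $\omega$ of size $m$, the square of the last norm is at most $m\epsilon^2$. By (7), $R\le C\epsilon/\eta$. Taking $\eta=\sqrt\epsilon$ proves the claim.

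*Step 4: rounding.* We follow the argument of Lei and Rinaldo [16]. Let $Q$ attain $e=\min_Q\|\hat V_k-V_k^0Q\|_F$. Steps 2 and 3, (11), and Theorems 1 and 9 give

$$\mathbb E[e^2\mathbf 1_{\mathcal E}]\le C(d^{-1/6}+\sqrt\epsilon).$$

Let row $i$ of $U$ be the $k$-means center assigned to point $i$. Optimality gives $\|U-\hat V_k\|_F\le e$, so $\|U-V_k^0Q\|_F\le2e$. Call $i$ good if row $i$ of $U-V_k^0Q$ has norm less than $1/\sqrt{2N}$. At most $8e^2N$ points are not good, and good points from different clusters receive different labels.

If $8e^2<\gamma$, every cluster contains a good point. There are only $k$ labels, so all good points are then labeled correctly. If $8e^2\ge\gamma$, we use $\rho\le1$. In both cases $\rho\le8e^2/\gamma$. Adding $\mathbb P(\mathcal E^c)\le e^{-cd}$ finishes the proof. ∎

## 6 Examples

The examples in this section are exact computations.

### 6.1 One image at varying brightness

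Let $x_i=u_iv$, where $u_i\in[\beta,1]$ and $v\in\{\pm1\}^n$. Then $X$ has rank one, and (2) gives

$$K_{il}=\min(u_i,u_l).$$

If column $j$ is observed only in row $l$, the formula in Theorem 10 fills in row $i$ with $\min(u_i,u_l)v_j$. This is correct for images dimmer than the observed one. Brighter images receive a copy of the observed value.

This distortion can change which groups are neighbors. Take three equal groups with $u=0.45$, $0.7$ and $1$. In the complete data, the middle group is closer to the dim one. After completion, the limiting squared distances $\|K_i-K_l\|^2/N$ from the middle group are $1/24$ to the dim group and $3/100$ to the bright group, so the order is reversed. Moreover, $\hat X$ has three singular values of comparable size. The correction in Theorem 11(b) restores the original distances.

### 6.2 Clusters with high-dimensional noise

If all rows have the same norm $a\sqrt n$, then $K_{il}=a\tan(\pi/4-\theta_{il}/2)$. Suppose also that for $i\ne l$ the angle $\theta_{il}$ depends only on the clusters of $i$ and $l$. This is the geometry of cluster centers with added noise vectors that are orthogonal to each other and to the centers.

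The noise may be as large as the centers, so the clusters need not be tight. However, two rows of $K$ from the same cluster differ in only two coordinates, and $\|K_i-K_l\|^2/N\le8/N$. By Theorem 9, as $\nu\to0$ and $d,N\to\infty$, each cluster of the rescaled completed data $\hat X/\sqrt{\nu n}$ contracts to a point in mean square.

### 6.3 The two ends of the window

The condition $\nu\to0$ is necessary for the kernel formula. Let $X$ be the all-ones matrix, so that $K=\mathbf 1\mathbf 1^\top$. Step 1 in the proof of Theorem 12 gives $T^*=t\mathbf 1\mathbf 1^\top$. Minimizing $F$ over $t$ gives

$$t^2=\frac{1-(1-p)^N}\nu.$$

This stays away from one unless $\nu\to0$. By Theorem 9, $\hat T$ approaches $T^*$ as $d\to\infty$, so it stays away from $K$.

The condition $d\to\infty$ is necessary for every method, by the usual isolated-vertex argument.

**Theorem 13.** *Let $X=uv^\top$, where the entries of $u$ and $v$ are independent uniform signs, and let $p^2N\le1/2$. For $i\ne l$, every estimate $\tilde K_{il}$ computed from the observations satisfies*

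$$\mathbb E(\tilde K_{il}-K_{il})^2\ge e^{-2d}.$$

*Every guess of whether $x_i=x_l$ is wrong with probability at least $e^{-2d}/2$.*

*Proof.* Here $K_{il}=u_iu_l$. In a given column, row $i$ is observed together with another row with probability at most $p^2N$. So with probability at least $(1-p^2N)^n\ge e^{-2d}$, this happens in no column.

Fix such an $\Omega$. Change the sign of $u_i$, and of $v_j$ for every column $j$ observed in row $i$. This preserves the distribution of $(u,v)$ and every observed entry, but it changes the sign of $K_{il}$. Given the observations, $K_{il}$ is therefore a uniform sign. Both claims follow. ∎
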